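# What the Smallest Singular Values Reveal about Rank and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signal is often separated from noise in a data matrix by fitting the lower end of its singular value spectrum. We determine how much information this part of the spectrum contains. For large non-square matrices with white Gaussian noise, real (β = 1) or complex (β = 2), we find the limiting likelihood ratio when only a fixed lower fraction of the singular values is observed. The signal may have a fixed number of components of finite, noncritical strength, or a possibly extensive number of sufficiently strong ones. One explicit linear statistic carries everything that distinguishes two neighbouring models. If the unobserved part of the noise spectrum, in squared singular values, has relative width $h$, the information about the rank of a strong signal is $\beta\ln(1/h)$. It falls by $2\beta(1-h)/(1+h)$ when the noise level is also fitted. In particular, the rank cannot be recovered with probability tending to one.

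---

When a large data matrix is the sum of a low rank signal and noise, the signal is usually sought among the leading singular values (SV's). The small SV's, which form the tail of the spectrum, serve to calibrate the noise. But the tail responds to the signal too. Sengupta and Mitra [1] noticed that strong components make it resemble the spectrum of a smaller noise matrix. They fitted the tail of an imaging data set with two free parameters, the noise level and the rank of the signal. How well can these parameters be determined from the tail, by any method? The SV's of a random matrix fluctuate so little that one might hope to count the signal components exactly without looking at them.

Fits to part of the spectrum are now widely used [2–4], and the effect of low rank perturbations on linear statistics is known [5]. Such results do not limit what could be learned from other features of the tail, such as its level spacings. A limit of that kind requires the likelihood ratio. For the whole spectrum this has been found below the threshold [6,7] at which an SV separates from the rest: see [8] for covariance models, and [9] for the present model with rank one. Above the threshold the laws of the whole spectrum become mutually singular. At the threshold, in covariance models, the upper edge determines the number of components [10]. We know of no corresponding result for the tail, whose density is an integral over a macroscopic number of unobserved SV's.

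In this paper we obtain the likelihood ratio of the tail on both sides of the threshold. A change of variables shows that the unobserved SV's screen a smooth perturbation as a conductor would. A strong component is harder to treat, because it changes the number of noise SV's. We handle it by combining positive correlations with log-concavity.

Let $M=M_0+\sigma N$ be a $p\times q$ matrix, $p>q$. The entries of $N$ are independent centred Gaussians with $\mathbb E|N_{ia}|^2=1$, real ($\beta=1$) or circular complex ($\beta=2$). The signal $M_0$ is deterministic, over the same field. Its nonzero SV's $\lambda_{0b}$ have *strengths* $\theta_b=\lambda_{0b}^2/(\sigma^2\sqrt{pq})$, and the threshold is at strength 1.

We compare $M$ with a reference matrix of pure noise, of level $\sigma_0$ and size $m\times n$, where $m=p-r_0$ and $n=q-r_0$. Both dimensions are reduced, as in the classical fixed size theory [11], whereas only $q$ is reduced in [1]. Order the SV's increasingly and put

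$$x_i=\frac{\lambda_i^2}{2\sigma_0^2\sqrt{mn}}-s,\qquad s=\frac{\kappa+\kappa^{-1}}2,\qquad \kappa=\sqrt{n/m}. \tag{1}$$

The *tail* is $(x_1,\dots,x_k)$. Throughout, $q/p$ and $k/n$ tend to limits in $(0,1)$, and $r_0/q$ tends to a limit in $[0,1)$. For a law $P$ of the SV's, $P_k$ denotes the law of the tail.

The reference law $Q$ has density proportional to

$$\prod_{i<l}(x_l-x_i)_+^\beta\prod_i w(x_i),\qquad w(x)=(x+s)^{\beta/2-1}e^{-nv(x)},\quad x>-s, \tag{2}$$

where $v(x)=\beta x/\kappa-\frac\beta2(\kappa^{-2}-1)\ln(x+s)$. The Marchenko–Pastur density on $[-1,1]$ and its equilibrium equation are

$$\rho(x)=\frac{\sqrt{1-x^2}}{\pi\kappa(x+s)},\qquad v'(x)=\beta\,\mathrm{p.v.}\!\int\frac{\rho(y)\,dy}{x-y}. \tag{3}$$

Let $\gamma_i$ be its $i/n$ quantile, and put $c=\gamma_k$. The unobserved interval $[c,1]$ has relative width $h=(1-c)/2$.

For $f=\sum_\nu\hat f_\nu T_\nu$, expanded in Chebyshev polynomials on $[-1,1]$, define

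$$\langle f,g\rangle=\frac1{2\beta}\sum_{\nu\ge1}\nu\hat f_\nu\hat g_\nu,\qquad \mu(f)=\Big(\frac1\beta-\frac12\Big)\Big(\frac{f(1)+f(-1)}2-\hat f_0\Big), \tag{4}$$

$$X(f)=\sum_{i\le n}f(x_i)-n\int f\rho-\mu(f). \tag{5}$$

We write $\|f\|^2=\langle f,f\rangle$, and $X_k(f)$ for (5) with the sum stopped at $i=k$. Define $u(x)$ and $\tau=\tau(\theta)$ by

$$\sinh\frac u2=\sqrt{\frac{(c-x)_+}{1-c}},\qquad \sqrt\tau-\frac1{\sqrt\tau}=\frac1{\sqrt h}\Big(\sqrt\theta-\frac1{\sqrt\theta}\Big). \tag{6}$$

The test functions we need all vanish on $[c,\infty)$:

$$\phi_\theta=\frac\beta2\ln\frac{1+\tau e^{-u}}{1+\tau e^{u}},\qquad \phi_\infty=-\beta u,\qquad \dot\phi=\partial_\theta\phi_\theta\big|_{\theta=0}=-\beta h\sinh u. \tag{7}$$

Note that $\phi_\theta+\phi_{1/\theta}=\phi_\infty$. Below, $\phi$ always denotes a combination of boundedly many of these functions, with bounded coefficients. Its parameters may depend on $n$. We say that a sequence of laws $P$ has *score* $\phi$ if

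$$\ln\frac{dP_k}{dQ_k}=X_k(\phi)-\frac12\|\phi\|^2+o(1)\quad\text{in $Q$-probability}. \tag{8}$$

**Theorem.** *Under $Q$ the variables $X_k(\phi)$ are jointly asymptotically normal, with mean zero and covariance $\langle\cdot,\cdot\rangle$. Explicitly,*

$$\langle\phi_\theta,\phi_{\theta'}\rangle=\frac\beta2\ln\frac{1-\tau\tau'}{1-\theta\theta'}, \tag{9}$$

*extended by continuity to $\theta\theta'=1$, and*

$$\|\phi_\infty\|^2=\beta\ln\frac1h,\qquad\langle\phi_\infty,\dot\phi\rangle=\beta(1-h),\qquad\|\dot\phi\|^2=\frac\beta2(1-h^2). \tag{10}$$

*Let $\sigma^2=\sigma_0^2(1+t/\sqrt{mn})$ with $t$ fixed, and let $P$ be the law of the SV's of $M$.*

*Case 1) If $M_0$ has rank $r_0+j$ for a fixed integer $j$, and $\sum_b1/\theta_b\to0$, then $P$ has score $t\dot\phi+j\phi_\infty$.*

*Case 2) If $r_0=0$, $M_0$ has fixed rank, and each $\theta_b$ tends to a limit in $(0,\infty)$ other than 1, then $P$ has score $t\dot\phi+\sum_b\phi_{\theta_b}$.*

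We write $P\simeq P'$ when the total variation distance tends to zero. Given the asymptotic normality, (8) makes $P_k$ and $Q_k$ mutually contiguous, by Le Cam's first lemma [12]. The likelihood ratios are then uniformly integrable. Consequently, if $P$ has score $\phi$, then $P'$ has the same score exactly when $P'_k\simeq P_k$.

Two known properties of (2) will be used repeatedly. The first is rigidity [13, Theorem 2.10]. Put $d_i=n^{-2/3}\min(i,n+1-i)^{-1/3}$. For each $\eta>0$, the event

$$R_\eta=\{|x_i-\gamma_i|\le n^\eta d_i\ \text{ for all } i\}$$

fails with $Q$-probability smaller than any power of $n$. Fix a compact interval $W\subset(-s,\infty)$ with $[-1,1]$ in its interior. On $R_\eta$, for small $\eta$, all points lie in $W$, and their counting function is within $O(n^{2\eta})$ of that of $n\rho$. Integration by parts then gives

$$|X(f)|\le Cn^{2\eta}\int_W|f'|. \tag{11}$$

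The second is positive correlation. Let $Q^f$ be the probability law proportional to $e^{\sum f(x_i)}Q$. Each factor $(x_l-x_i)_+^\beta$ is log-supermodular, so the FKG inequalities apply to $Q^f$ [14]. Increasing functions are positively correlated, also conditionally on the tail. Moreover, the conditional expectation of an increasing function given the tail is increasing.

We begin with the simplest alternatives, the laws $Q^f$ themselves. A change of noise level is of this form, with $f$ linear. Set $\delta=1/100$, and call $f=f_n$ *tame* if its first five derivatives are $O(n^\delta)$ uniformly on $\mathbb R$. The effect of a tame $f$ can be reproduced by moving the points. This method is standard [15,16], but we need to follow the dependence on $n$.

On $[-1,1]$ put

$$\psi(x)=\psi_f(x)=\frac{\kappa(x+s)}{\pi\beta}\int_{-1}^1\frac{f(x)-f(y)}{x-y}\frac{dy}{\sqrt{1-y^2}}. \tag{12}$$

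At $x=\cos\alpha$ we have $\psi\rho=(\pi\beta)^{-1}\sum\hat f_\nu\sin\nu\alpha$. Termwise integration gives

$$\begin{gathered}\int g'\psi\rho=\langle g,f\rangle,\qquad \beta\,\mathrm{p.v.}\!\int\frac{\psi(y)\rho(y)}{x-y}dy=f(x)-\hat f_0,\\ \Big(1-\frac\beta2\Big)\int\Big(\psi'-\frac{\psi}{x+s}\Big)\rho=\mu(f).\end{gathered} \tag{13}$$

Extend $\psi$ to have support in $W$ and to be $O(n^\delta)$ in $C^4$. Let $S(x)=x-\psi(x)/n$, and let $\tilde Q$ be the law of $(S^{-1}x_i)$ under $Q$. With $D(x,y)=(\psi(x)-\psi(y))/(x-y)$, Taylor expansion of (2) and of the Jacobian yields

$$\begin{aligned}\ln\frac{d\tilde Q}{dQ}={}&\sum_i(v'\psi)(x_i)-\frac\beta{2n}\sum_{i,l}D(x_i,x_l)-\frac{1-\beta/2}{n}\sum_i\Big(\psi'(x_i)-\frac{\psi(x_i)}{x_i+s}\Big)\\&-\frac1{2n}\sum_i(v''\psi^2)(x_i)-\frac\beta{4n^2}\sum_{i,l}D(x_i,x_l)^2+O(n^{3\delta-1}).\end{aligned} \tag{14}$$

Work on $R_{2\delta}$, and write $\sum_i\delta_{x_i}=n\rho+\Delta$. In the first two terms, the part without $\Delta$ vanishes by (3). The part quadratic in $\Delta$ is $O(n^{9\delta-1})$, by integration by parts in both variables. The linear part is $\int F\,d\Delta$, where

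$$F=v'\psi-\beta\int D(\cdot,y)\rho(y)\,dy.$$

By (3) and (13), $F=f-\hat f_0$ on $[-1,1]$. Replacing $F$ by $f$ therefore costs at most $Cn^\delta\sum(x_i-\gamma_i)^2=O(n^{5\delta-1})$.

In the remaining terms, $\Delta$ contributes $O(n^{6\delta-1})$. The third term gives $-\mu(f)$. The last two give $-\frac12$ times

$$\int v''\psi^2\rho+\frac\beta2\iint D^2\rho\rho=\int F'\psi\rho=\|f\|^2 .$$

For the first equality, insert $\partial_xD=(\psi'(x)-D)/(x-y)$ and symmetrize. The terms containing $\psi\psi'$ cancel by (3). Thus (14) equals $X(f)-\frac12\|f\|^2+o(1)$ uniformly on $R_{2\delta}$.

This event has probability tending to one under $\tilde Q$, since $S$ moves points by $O(n^{\delta-1})$. The same holds under $Q^f$. Indeed, by FKG this law lies stochastically between $Q^{-bx}$ and $Q^{bx}$, where $b=\sup|f'|$, and these are dilations of $Q$ about $-s$ by factors $1+O(n^{\delta-1})$. Comparing normalizations, we find for every tame $f$

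$$Q^f\simeq\tilde Q,\qquad \mathbb E_Q\,e^{X(f)}=e^{\|f\|^2/2+o(1)}. \tag{15}$$

The functions (7) have a square root singularity at $c$ and must be smoothed. Put $\epsilon=n^{-\delta/5}$, and from now on take $\eta=\delta/100$, so that $n^{2\eta}\sqrt\epsilon\to0$. Let $\phi^{(e)}$ be $\phi$ with the cut $c$ replaced by $e$, also in the definitions of $h$ and $\tau$. The functions (7) are odd and analytic in $u$. Hence $\phi^{(e)}(x)=\sqrt{(e-x)_+}\,B(x,e)$, with $B$ smooth uniformly in the parameters.

Average $\phi^{(e)}$ over $e\in[c+\epsilon,c+2\epsilon]$ against a rescaled smooth bump of mass one. Cut the result off smoothly outside $W$, and call it $\tilde\phi$. Its $l$-th derivative is $O(\epsilon^{-l})$, so it is tame. Also

$$\int_W|\tilde\phi'-\phi'|=O(\sqrt\epsilon),\qquad\|\tilde\phi-\phi\|\le C\|\tilde\phi'-\phi'\|_{L^{3/2}(W)}\to0, \tag{16}$$

where the norm inequality follows from the Hausdorff–Young inequality in the variable $\alpha$. On $R_\eta$, the sum $\sum_{i>k}\phi(x_i)$ has $O(n^\eta)$ nonzero terms, each $O(n^{(\eta-1)/2})$. So (11) gives $X(\tilde\phi)=X_k(\phi)+o(1)$ there. Applying (15) to multiples of $\tilde\phi$ proves the asymptotic normality in the theorem. It also shows that a score $\phi$ may be replaced by any other combination at distance $o(1)$ from it in norm.

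We next explain where (7) comes from. For $z\notin[-1,1]$, let $\xi(z)$ solve $(\xi+1/\xi)/2=z$ with $|\xi|<1$. The bounded harmonic extension of $f$ from $[-1,1]$ to the plane is $\mathrm{Re}\sum\hat f_\nu\xi^\nu$, and its Dirichlet integral is $2\pi\beta\|f\|^2$. For $0\le\theta<1$ put

$$f_\theta(x)=-\frac\beta2\ln(1-2\theta x+\theta^2)=\beta\sum_{\nu\ge1}\frac{\theta^\nu}{\nu}T_\nu(x).$$

This is the potential of a charge at $y=(\theta+1/\theta)/2$.

The conformal coordinate for the exterior of $[c,1]$ is $\chi(z)=\xi((z-1+h)/h)$. It has modulus one on $[c,1]$, and equals $-e^{-u}$ for $x<c$. By (6),

$$y-x=\frac h{2\tau}(1-\tau\chi)(1-\tau/\chi).$$

Hence, on $[-1,1]$,

$$f_\theta-\phi_\theta=\text{const}-\beta\ln|1-\tau\chi|,\qquad \beta x-\dot\phi=\text{const}+\beta h\,\mathrm{Re}\,\chi . \tag{17}$$

The right sides are bounded and harmonic off $[c,1]$. By Dirichlet's principle they are orthogonal to every continuous function of finite norm vanishing on $[c,1]$. In electrostatic terms, $\phi_\theta$ is what remains of $f_\theta$ when $[c,1]$ is made a conductor.

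Orthogonality gives, for $\theta,\theta'<1$,

$$\langle\phi_\theta,\phi_{\theta'}\rangle=\langle f_\theta,f_{\theta'}\rangle-\langle f_\theta-\phi_\theta,f_{\theta'}-\phi_{\theta'}\rangle .$$

By conformal invariance, the two inner products on the right are $-\frac\beta2\ln(1-\theta\theta')$ and $-\frac\beta2\ln(1-\tau\tau')$. This is (9). Now $\ln\tau$ is an odd analytic function of $\ln\theta$ with positive derivative. Both sides of (9) are therefore real analytic on $(0,\infty)^2$, and the identity holds everywhere. Differentiating at $0$ and letting $\theta\to\infty$, where $h\tau=\theta-2(1-h)+o(1)$, gives (10).

Now let $f$ be a tame function which on $[-1,1]$ is a combination of $\beta x$ and the $f_\theta$. Let $\phi$ be the same combination of $\dot\phi$ and the $\phi_\theta$. Apply the orthogonality to each cut $e$ and average. This shows that $\langle g,f-\tilde\phi\rangle=0$ for all smooth $g$ vanishing on $[c+\epsilon,1]$. By (13), $\psi_f=\psi_{\tilde\phi}$ on $[-1,c+\epsilon]$.

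Extend these two functions to the left in the same way. The two changes of variables then act identically on the tail, with probability tending to one. By (15), $Q^f_k\simeq Q^{\tilde\phi}_k$.

Also by (15), $dQ^{\tilde\phi}/dQ$ is bounded in $L^2(Q)$. It differs by $o(1)$ in probability from $\exp(X_k(\phi)-\frac12\|\phi\|^2)$, which depends only on the tail. Truncating both at a high level shows that the same is true of its conditional expectation given the tail. We have proved the following.

**Lemma 1.** *Let $f$ be tame and equal on $[-1,1]$, up to a constant, to $t\beta x+\sum a_bf_{\theta_b}$. Suppose the number of terms and the coefficients are bounded, and $0\le\theta_b<1$, all possibly depending on $n$. Then $Q^f$ has score $t\dot\phi+\sum a_b\phi_{\theta_b}$.*

We come to the main step, which is to change the number of points. Let $Q^+$ be the law for noise of size $(m+1)\times(n+1)$ and level $\sigma_0$, in the same coordinates (1). It is given by (2) with $n+1$ points and the same weight $w$. We shall show that, as far as the tail is concerned, its top point can be replaced by a fixed charge at $y_*=1+2\epsilon$.

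Let $f(x)=\beta\ln(y_*-x)$ for $x\le1+\epsilon$. Continue it by multiplying its second derivative by a smooth cutoff vanishing beyond $1+3\epsilon/2$. Then $f$ is tame, concave and decreasing. On $[-1,1]$ it equals $-2f_\theta$ plus a constant, where $1-\theta=O(\sqrt\epsilon)$.

Let $P^+$ be $Q^+$ conditioned on $x_{n+1}\le1+\epsilon$. By rigidity, this event fails with probability smaller than any power of $n$. The density of the lowest $n$ points of $P^+$ relative to $Q^f$ is

$$\ell(x)=\text{const}\int_{-s}^{1+\epsilon}w(y)\prod_{i\le n}\Big(\frac{(y-x_i)_+}{y_*-x_i}\Big)^\beta dy, \tag{18}$$

understood as zero if $x_n\ge1+\epsilon$. It is bounded and decreasing in every variable.

By FKG, $Q^f$ lies stochastically between the law of these $n$ points and $Q$. The quantiles belonging to $Q^+$ differ from $\gamma_i$ by $O(d_i)$. So the rigidity estimate for $R_\eta$ holds under both $P^+$ and $Q^f$.

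Put $G(x)=(\beta\sqrt{mn}-f'(x))(x+s)$. Then $0\le G'\le Cn$. If all points of $Q^f$ are dilated about $-s$ by $e^a$, the logarithmic derivative of their density at $a=0$ is $\sum G(x_i)-\beta mn/2$. This has mean zero, so rigidity gives

$$\mathbb E_{Q^f}\sum_{i\le n}(x_i+s)=\frac{\sqrt{mn}}2+\frac\kappa\beta\int(x+s)f'\rho+O(n^{-1/2})=\frac{\sqrt{mn}}2-\theta+O(n^{-1/2}).$$

Under $P^+$ we use the mean trace, and the fact that the top point is close to 1:

$$\mathbb E_{P^+}\sum_{i\le n}(x_i+s)=\frac{(m+1)(n+1)}{2\sqrt{mn}}-(1+s)+O(n^{-1/2})=\frac{\sqrt{mn}}2-1+O(n^{-1/2}).$$

Subtracting, we obtain

$$-\mathrm{Cov}_{Q^f}\Big(\ell,\sum_{i\le n}x_i\Big)=O(\sqrt\epsilon). \tag{19}$$

We now convert this agreement of a single mean into agreement in total variation. Let

$$\bar\ell=dP^+_k/dQ^f_k=\mathbb E_{Q^f}[\ell\mid\text{tail}],$$

a decreasing function. Let $K$ be the compact convex set of ordered tails with $|x_i-\gamma_i|\le n^\eta d_i$ for $i\le k$. On $K$ the function $\bar\ell$ is $C^1$. Indeed, after common factors cancel it is a ratio of positive integrals over the unobserved points, with lower limit $x_k$ and integrands polynomial in the tail.

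With all expectations under $Q^f$,

$$\begin{aligned}\mathbb E\Big[1_K\sum_{i\le k}(x_i+s)|\partial_i\bar\ell|\Big]&\le-\mathrm{Cov}\Big(\bar\ell,\sum_{i\le n} G(x_i)\Big)\le-\mathrm{Cov}\Big(\ell,\sum_{i\le n} G(x_i)\Big)\\&\le-Cn\,\mathrm{Cov}\Big(\ell,\sum_{i\le n} x_i\Big)=O(n\sqrt\epsilon).\end{aligned} \tag{20}$$

The first inequality is Fatou's lemma, applied to the decrease of $\bar\ell$ under a small dilation. The second is FKG conditionally on the tail. The third is FKG for the increasing function $\sum(Cnx_i-G(x_i))$.

The lowest points fluctuate the most, so we also need to know that they have the least influence on $\bar\ell$. For $i<k$, differentiation under the integrals gives $|\partial_i\bar\ell|=\beta\bar\ell\,H(x_i)$ on $K$, where

$$H(z)=\mathbb E_{P^+}\Big[\sum_{l=k+1}^{n+1}\frac1{x_l-z}\,\Big|\,\text{tail}\Big]-\mathbb E_{Q^f}\Big[\sum_{l=k+1}^{n}\frac1{x_l-z}\,\Big|\,\text{tail}\Big]-\frac1{y_*-z}. \tag{21}$$

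For $z<x_k$, both $(x_l-z)^{-2}$ and $\ell$ decrease in the unobserved points. Also $x_{n+1}<y_*$. Conditional FKG therefore gives $H'\ge0$, and so

$$|\partial_1\bar\ell|\le\dots\le|\partial_{k-1}\bar\ell|.$$

For $i\le k$, $d_i$ is bounded by the decreasing sequence $Cn^{-2/3}i^{-1/3}$, whose average and last term are $O(1/n)$. Chebyshev's sum inequality gives $\sum d_i|\partial_i\bar\ell|\le(C/n)\sum|\partial_i\bar\ell|$. Let $\pi$ be $Q^f_k$ conditioned on $K$. Since $x_i+s$ is bounded below on $K$, (20) implies

$$\mathbb E_\pi\sum_{i\le k}d_i|\partial_i\bar\ell|=O(\sqrt\epsilon). \tag{22}$$

The density of $Q^f$ is log-concave. By Prékopa's theorems [17], $\pi$ is a log-concave measure. We use a familiar isoperimetric argument (compare [18]). For $\Omega=K\cap\{\bar\ell>b\}$ and $0<a<1$,

$$\pi\big((1-a)\Omega+aK\big)\ge\pi(\Omega)^{1-a}\ge\pi(\Omega)+a\,\pi(\Omega)(1-\pi(\Omega)).$$

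Let $\bar\ell_a(x)$ be the maximum of $\bar\ell(x')$ over $x'\in K$ with $|x_i'-x_i|\le2an^\eta d_i$ for all $i$. Then $\bar\ell_a>b$ on $(1-a)\Omega+aK$. Integrating over $b$ gives

$$\mathbb E_\pi(\bar\ell_a-\bar\ell)\ge\frac a2\iint|\bar\ell(x)-\bar\ell(x')|\,d\pi(x)\,d\pi(x').$$

Divide by $a$, let $a\to0$ and use (22):

$$\mathbb E_\pi|\bar\ell-\mathbb E_\pi\bar\ell|\le4n^\eta\,\mathbb E_\pi\sum_{i\le k}d_i|\partial_i\bar\ell|=O(n^\eta\sqrt\epsilon)\to0 .$$

Both $P^+_k$ and $Q^f_k$ give $K$ probability tending to one, so $\mathbb E_\pi\bar\ell\to1$. Hence $Q^+_k\simeq P^+_k\simeq Q^f_k$. By Lemma 1 the score is $-2\phi_\theta$. Since $\theta\to1$ and $2\phi_1=\phi_\infty$, we have the following.

**Lemma 2.** *The law $Q^+$ has score $-\phi_\infty$.*

Scores add when the reference is changed. To see this, take two references whose sizes differ by $O(1)$ and whose levels differ by a factor $1+O(1/n)$. Their coordinates and cuts differ by $O(1/n)$. The two versions of any $\phi$ thus differ by a function of total variation $O(n^{-1/2})$ on $W$. By (11), the corresponding statistics differ by a constant plus $o(1)$ in probability.

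By contiguity, expansions (8) may therefore be added or reversed, up to an undetermined constant. Le Cam's first lemma forces that constant to have the value shown in (8).

A change of level from $\sigma_0$ to $\sigma$ gives the law $Q^f$ with $f=(t+o(1))\beta x$. Lemmas 1 and 2 now show that pure noise of size $(m-j)\times(n-j)$ and level $\sigma$ has score $t\dot\phi+j\phi_\infty$. In what remains we may thus take $\sigma=\sigma_0=1$, and change $r_0$ by a bounded amount.

It remains to put in the signal. Let $\hat M$ consist of the leading $r_0$ terms of the singular value decomposition of $M$. Let $U,V$ hold their singular vectors, let $U_\perp,V_\perp$ be orthonormal complements, and let $y_b$ be their SV's in the coordinates (1). Put $A=U_\perp^\dagger M_0V_\perp$.

In singular value coordinates, Lebesgue measure is Haar measure on the singular vectors times $\prod\lambda_i^{\beta(p-q+1)-1}\prod_{i<l}|\lambda_i^2-\lambda_l^2|^\beta$, and $p-q=m-n$. Given $\hat M$, the other $n$ SV's therefore have law proportional to

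$$L_A(x)\prod_{b\le r_0}\prod_{i\le n}(y_b-x_i)_+^\beta\;Q(dx). \tag{23}$$

Here $L_A$ is the density, relative to $Q$, of the SV's of $A$ plus fresh $m\times n$ noise.

Suppose $A$ has $r$ nonzero SV's $a_b$, with strengths $\vartheta_b=a_b^2/\sqrt{mn}$. Let $O,O'$ be independent Haar matrices of sizes $m$ and $n$. Then

$$\mathbb E_QL_A^2=\mathbb E\exp\Big(\beta\,\mathrm{Re}\sum_{b,b'}a_ba_{b'}O_{bb'}O'_{b'b}\Big)\le\prod_{b,b'}(1-\zeta\vartheta_b\vartheta_{b'})^{-\beta/2}, \tag{24}$$

where $\zeta=(1+\frac{r+1}m)(1+\frac{r+1}n)$, provided all the factors are positive. The equality is a Gaussian integral.

For the inequality, realize the first $r$ columns of $O$ as the polar factor of an $m\times r$ standard Gaussian matrix $\Gamma$. The conditional mean of $\Gamma$ given this factor is $\omega$ times the factor, where $\omega$ is the mean SV of $\Gamma$. The second moment of these SV's is $m$, and the fourth is at most $m(m+r+1)$. Hölder's inequality gives $\omega^2\ge m^2/(m+r+1)$. By Jensen's inequality, replacing these columns by $\Gamma/\omega$ increases the expectation in (24). Do the same for $O'$ and integrate the Gaussians.

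We shall use (23) when all $y_b$ exceed 1 by a fixed amount and $\sum1/y_b$ is bounded. Continue

$$f(x)=\beta\sum_b\ln(1-x/y_b)$$

beyond a neighbourhood of $[-1,1]$ by cutting off its second derivative, as before. Then $f$ is tame and $\|f\|$ is bounded. Up to a constant factor, the double product in (23) is at most $e^{X(f)}$, and equals it with $Q$-probability tending to one. By (15), $e^{X(f)}$ has bounded moments of all orders.

Case 1) Take $r_0$ equal to the rank of $M_0$. With probability tending to one, $\|N\|_{\rm op}^2\le Cn$. Weyl's inequalities then give $y_b\ge\theta_b/C$. They also show that the SV's of $U^\dagger M_0V$ are at least $\lambda_{0b}-2\|N\|_{\rm op}\ge\lambda_{0b}/2$.

The off-diagonal blocks of $M$ vanish in our bases, so those of $M_0$ equal those of $-N$. Since $M_0$ has rank $r_0$, its Schur complement is zero:

$$A=U_\perp^\dagger NV\,(U^\dagger M_0V)^{-1}\,U^\dagger NV_\perp .$$

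Taking Frobenius norms gives $\sum\vartheta_b\le C\sum1/\theta_b\to0$. Since $\zeta$ is bounded, (24) shows that $L_A\to1$ in $L^2(Q)$. Also $\|f\|\to0$, so $e^{X(f)}\to1$ in $L^2(Q)$.

Thus the law (23) is within $o(1)$ of $Q$ in total variation, uniformly over a set of $\hat M$ of probability tending to one. Averaging over $\hat M$ and returning to the original reference proves Case 1.

Case 2) Here we need the standard description of a perturbation $M=M_0+N$ of fixed rank [7]. Write $M_0=U_0\Lambda_0V_0^\dagger$ and $\lambda^2=2\sqrt{pq}\,(z+s)$. In probability, locally uniformly for $z\notin[-1,1]$,

$$\frac{\det(\lambda^2-M^\dagger M)}{\det(\lambda^2-N^\dagger N)}\to\prod_b(1-\theta_b\xi). \tag{25}$$

Away from the zeros of this limit,

$$\lambda^2V_0^\dagger(\lambda^2-M^\dagger M)^{-1}V_0\to\mathrm{diag}\Big(\frac{1+\xi/\kappa}{1-\theta_b\xi}\Big). \tag{26}$$

The same holds for $U_0$ and $MM^\dagger$, with $\kappa$ replaced by $1/\kappa$. To obtain these forms, compress the resolvent of $\left(\begin{smallmatrix}0&N\\N^\dagger&0\end{smallmatrix}\right)$ at $\lambda$ to the columns of $U_0$ and $V_0$. After multiplication by $\lambda$, it converges to the block diagonal matrix with scalar blocks $1+\kappa\xi$ and $1+\xi/\kappa$ [7,13]. The determinant lemma and the Woodbury formula then give (25) and (26).

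First consider an $A$ of bounded rank whose strengths tend to limits $\vartheta_b<1$. Let $f_A=\sum f_{\vartheta_b}$, cut off smoothly away from $[-1,1]$, and put

$$\tilde L=\exp\big(X(f_A)-\tfrac12\|f_A\|^2\big).$$

Apply (25) to $A$ and use the argument principle. For $g$ analytic near $[-1,1]$, adding $A$ to the noise shifts $X(g)$ by an amount converging in probability to

$$\tfrac12\sum_b\sum_{\nu\ge1}\hat g_\nu\vartheta_b^\nu=\langle g,f_A\rangle .$$

So under $L_AQ$, the variable $X(f_A)$ is asymptotically normal with mean and variance both $\|f_A\|^2$. Fatou's lemma gives $\liminf\mathbb E_Q[L_A\tilde L]\ge e^{\|f_A\|^2}$. By (24) and (15), both $\mathbb E_QL_A^2$ and $\mathbb E_Q\tilde L^2$ are at most $e^{\|f_A\|^2}+o(1)$. Expanding the square, in the spirit of Janson's second moment method [19], we get

$$\mathbb E_Q(L_A-\tilde L)^2\to0 . \tag{27}$$

Now take $r_0$ to be the number of strengths $\theta_b$ with limit above 1. By (25) and Hurwitz's theorem, $y_b\to(\theta_b+1/\theta_b)/2$ for these components.

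Residues in (26) show that $V_0^\dagger(1-VV^\dagger)V_0$ tends to a diagonal matrix. Its entries are $(1+\kappa\theta_b)/(\theta_b(\theta_b+\kappa))$ for $\theta_b>1$, and 1 otherwise. For $U_0$ and $U$, replace $\kappa$ by $1/\kappa$. For $\theta_b>1$ the product of the two entries is $\theta_b^{-2}$. The strengths of $A$ therefore tend to $\min(\theta_b,1/\theta_b)<1$.

Choose sets of $\hat M$, of probability tending to one, on which these limits hold uniformly. Along any sequence from these sets, (27) and the Cauchy–Schwarz inequality show that (23) is within $o(1)$ of $Q^{f+f_A}$ in total variation.

In the limit, a component with $\theta_b<1$ contributes $f_{\theta_b}$ to $f+f_A$. One with $\theta_b>1$ contributes $-2f_{1/\theta_b}+f_{1/\theta_b}$. By Lemma 1, all these conditional laws have score

$$\sum_{\theta_b<1}\phi_{\theta_b}-\sum_{\theta_b>1}\phi_{1/\theta_b}.$$

Their tails are therefore uniformly close in total variation, and their mixture has the same score. Returning to the $p\times q$ reference adds $r_0\phi_\infty$. Since $\phi_\infty-\phi_{1/\theta}=\phi_\theta$, the theorem is proved. ∎

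We can now answer the opening question. Let $\Phi$ be the standard normal distribution function, and replace $h$ by its limit.

a) *Counting strong components.* In Case 1, with the noise level known, the log-likelihood ratio between consecutive ranks has limiting variance $\mathcal I=\|\phi_\infty\|^2$. When $t$ is unknown, the relevant function is the part of $\phi_\infty$ orthogonal to $\dot\phi$, namely $\phi_*=\phi_\infty-2\dot\phi/(1+h)$. By (10),

$$\mathcal I=\beta\ln\frac1h,\qquad\mathcal I_*=\|\phi_*\|^2=\beta\Big[\ln\frac1h-2\,\frac{1-h}{1+h}\Big]. \tag{28}$$

By Le Cam's third lemma [12], $X_k(\phi_*)/\mathcal I_*$ is asymptotically normal with mean $j$ and variance $1/\mathcal I_*$, for every fixed $j$ and $t$. Rounding it gives the correct rank with limiting probability

$$p_*=2\Phi\big(\tfrac12\sqrt{\mathcal I_*}\big)-1 .$$

No rule based on the tail can guarantee more for all fixed $j$ and $t$. To see this, give equal weight to $j=0,\dots,J$, with $t=-2j/(1+h)$, so that the scores are $j\phi_*$. The best average success probability is $(J+1)^{-1}$ times the $Q$-mean of the largest likelihood ratio. By uniform integrability it tends to its Gaussian value $(1+Jp_*)/(J+1)$, and $J$ is arbitrary. When $t=0$ is known, the same statements hold with $\phi_\infty$ and $\mathcal I$.

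One can always discard observations, and (28) diverges as $h\to0$. So consecutive ranks of a strong signal can be told apart with vanishing error if and only if $k/n\to1$.

b) *Measuring the noise.* In Case 1 with the rank known, (8) is local asymptotic normality in $t$, and $X_k(\dot\phi)/\|\dot\phi\|^2$ is an efficient estimator of $t$. The Fisher information is $\frac\beta2(1-h^2)$, against $\frac\beta2$ for the entire $m\times n$ noise matrix. The lower half of the interval already holds three quarters of it.

c) *Detecting a signal.* In Case 2, the total variation distance between $P_k$ and $Q_k$ tends to $2\Phi(\|\phi\|/2)-1<1$, where $\phi$ is the score. The optimal test uses $X_k(\phi)$ alone, so level spacings in the tail add nothing to it. The expression (9) is analytic across $\theta=1$, although the top of the spectrum has a phase transition there. For $\theta,\theta'<1$, letting $h\to0$ recovers the whole spectrum covariance $-\frac\beta2\ln(1-\theta\theta')$, found for real noise in [9].

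For a numerical illustration, take the dimensions used in [1]: a real $1724\times550$ matrix with 60 signal components, so that $n=490$. The limiting formulas for Case 1 give the following values.

| $h$ | SV's observed | Share of noise information | Rank error $\mathcal I^{-1/2}$ | Rank error $\mathcal I_*^{-1/2}$ | $p_*$ |
|---|---|---|---|---|---|
| 0.50 | 347 | 75% | 1.20 | 6.1 | 0.06 |
| 0.25 | 443 | 94% | 0.85 | 2.3 | 0.17 |
| 0.10 | 479 | 99% | 0.66 | 1.2 | 0.32 |

These numbers describe the model, and we do not claim that the imaging data satisfy its assumptions. The estimators in a) and b) are local: they start from a reference within $O(1)$ of the rank and within relative error $O(1/n)$ of the noise level. The bounds on accuracy apply to all methods. The proof does not cover square matrices, correlated noise, or a strength tending exactly to 1.

**References**

[1] A. M. Sengupta and P. P. Mitra, Phys. Rev. E **60**, 3389 (1999).

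[2] M. Gavish and D. L. Donoho, IEEE Trans. Inf. Theory **60**, 5040 (2014).

[3] J. Veraart *et al.*, NeuroImage **142**, 394 (2016).

[4] Z. T. Ke, Y. Ma and X. Lin, J. Amer. Statist. Assoc. **118**, 374 (2023).

[5] Q. Wang, J. W. Silverstein and J. Yao, J. Multivariate Anal. **130**, 194 (2014).

[6] J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).

[7] F. Benaych-Georges and R. R. Nadakuditi, J. Multivariate Anal. **111**, 120 (2012).

[8] A. Onatski, M. J. Moreira and M. Hallin, Ann. Statist. **41**, 1204 (2013); **42**, 225 (2014).

[9] I. M. Johnstone and A. Onatski, Ann. Statist. **48**, 1231 (2020).

[10] P. Y. Gaudreau Lamarre, arXiv:2503.14414.

[11] P. L. Hsu, J. London Math. Soc. **16**, 183 (1941).

[12] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998, Chapters 6–8.

[13] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin, Electron. J. Probab. **19**, no. 33 (2014); arXiv:1308.5729.

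[14] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[15] K. Johansson, Duke Math. J. **91**, 151 (1998).

[16] F. Bekerman, T. Leblé and S. Serfaty, Electron. J. Probab. **23**, no. 115 (2018).

[17] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[18] S. G. Bobkov, Ann. Probab. **27**, 1903 (1999).

[19] S. Janson, Combin. Probab. Comput. **4**, 369 (1995).
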